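\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vvec}{\mathbf{V}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\MCA}{\mathrm{MC}\text{-}\mathrm{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Variance of Temporal Difference Learning\\ and a Short Proof Using Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Contributions}
\begin{enumerate}
\item We give a short, self-contained proof that the variance of phased temporal difference (TD) learning has a limit, and that this limit does not exceed the variance of Monte Carlo (MC) estimation.

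\textbf{Context:} The theorem is due to \citet{pan2026}. Their proof compares two variance recursions and cites a convergence theorem for random affine maps. The proof here needs neither.

\item We show that the TD estimate has the law of a conditional expectation of a truncated MC estimate, so that the comparison holds for every convex loss.

\textbf{Context:} \citet{grunewalder2011} improved MC by conditioning in the batch setting. We identify a conditioning that produces the iterates of phased TD.
\end{enumerate}

\begin{abstract}
We give a simpler proof of the theorem of Pan and Sch\"olkopf that the limiting variance of phased temporal difference (TD) learning is at most the variance of Monte Carlo (MC) estimation. Both estimators can be built from the same random affine maps: MC composes the maps and then averages, while TD averages and then composes. By symmetry, the second is a conditional expectation of the first. This one identity gives both the existence of the limit and the inequality, without computing either variance. It also extends the theorem to convex losses and covers asynchronous updates.
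\end{abstract}

\section{Introduction}

The value of a policy can be estimated by averaging complete returns, as in Monte Carlo (MC) estimation, or by bootstrapping from earlier estimates, as in temporal difference (TD) learning \citep{sutton1988}. Bootstrapping is expected to lower the variance. This needs a proof, because the earlier estimates are noisy and correlated, and each update inherits their noise.

\citet{pan2026} gave such a proof in the phased setting of \citet{kearns1998}. Their main result, Theorem~1, says that the variance of $k$-step TD with $n$ samples per state and phase converges to a limit no larger than the variance of MC with $n$ trajectories. They derive a recursion for the variance of MC and a recursive inequality for that of TD. They then unroll both into series and compare the series in the limit, using the convergence of the expected iterates. For the existence of the limiting variance, they appeal to a theorem of \citet{burton1995}.

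Here we compare the estimators themselves, on one probability space. We show that:
\begin{itemize}
\item After the order of the phases is reversed, TD is a conditional expectation of truncated MC. The theorem follows, since conditional expectation preserves uniform limits and cannot increase variance.
\item The same argument applies to convex losses, to asynchronous updates, and to single-sample TD with learning rate $1/n$.
\end{itemize}
The whole proof consists of Lemmas~\ref{lem:mc} and~\ref{lem:td} and the few lines after Theorem~\ref{thm:main}. Nothing later in the paper is needed for it.

\section{Background}

We fix a policy $\pi$ in a Markov decision process with finite state space $\gS$, finite action space and discount factor $\gamma\in[0,1)$. Rewards are bounded and may be random. We also fix integers $k,n\ge1$, a state $s$, and an arbitrary initial value vector $\vvec^0\in\mathbb{R}^{\gS}$. The MC estimator $V_{\MC}(s)$ is the average of the returns $\sum_{t\ge0}\gamma^t r_t$ of $n$ independent trajectories of $\pi$ started at $s$.

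\paragraph{Phased TD}
A \emph{segment} is a $k$-step trajectory of $\pi$. For every phase $m\ge1$, label $i\in\{1,\dots,n\}$ and state $x$, we independently draw a segment $\tau_{m,i,x}$ starting at $x$. The segments with phase $m$ and label $i$ define a random affine map $b_m^i$ of $\mathbb{R}^{\gS}$, which we call a \emph{backup}:
\begin{equation}\label{eq:backup}
(b_m^i\vvec)(x)=\sum_{t=0}^{k-1}\gamma^t r_t+\gamma^k V(s_k),
\qquad\text{evaluated along }\tau_{m,i,x}.
\end{equation}
In each phase, TD($k$) applies the average of the $n$ backups. Writing composition as a product,
\begin{equation}\label{eq:td}
B_m=\frac1n\sum_{i=1}^n b_m^i,
\qquad
\vvec^T_{\TD(k)}=B_T\cdots B_1\vvec^0 .
\end{equation}
We write $\gB=(B_1,B_2,\dots)$. This sequence records the average $k$-step reward and the empirical $k$-step transition distribution for each state and phase. It does not record which segment had which label.

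\paragraph{Conditioning}
For a bounded random variable $X$,
\begin{equation}\label{eq:rb}
\Var(X)-\Var\big(\E[X\mid\gB]\big)=\E\big[(X-\E[X\mid\gB])^2\big]\ge0 .
\end{equation}
Lowering the variance in this way is known as Rao--Blackwellization \citep{blackwell1947}.

\section{Variance of MC and TD by Conditioning}\label{sec:main}

We first express MC in terms of the backups, and then show that conditioning on $\gB$ turns this expression into TD.

\paragraph{MC Composes, Then Averages}
Backups with the same label combine into one long return.

\begin{lemma}\label{lem:mc}
The segments determine $n$ independent infinite trajectories $(s_t^i,a_t^i,r_t^i)_{t\ge0}$ of $\pi$, all started at $s$, such that for every $i$ and $T$,
\begin{equation}\label{eq:return}
(b_1^i\cdots b_T^i\vvec^0)(s)=\sum_{t=0}^{kT-1}\gamma^t r_t^i+\gamma^{kT}V^0(s_{kT}^i).
\end{equation}
\end{lemma}

\begin{proof}
Start trajectory $i$ at $s$. If it is at $x$ at time $k(m-1)$, continue it with $\tau_{m,i,x}$. Its past depends only on phases before $m$, so given this past, the continuation is a fresh segment from $x$. It is therefore a trajectory of $\pi$. Trajectory $i$ depends only on segments with label $i$, so the $n$ trajectories are independent. Substituting Equation~\ref{eq:backup} $T$ times, starting with the outermost map $b_1^i$, gives Equation~\ref{eq:return}.
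\end{proof}

Let $G_T$ be the average of Equation~\ref{eq:return} over $i$, and let $G$ be the average of the $n$ infinite returns. Then $G$ has the law of $V_{\MC}(s)$. Since rewards are bounded and $\gamma<1$, $G$ is bounded and $G_T\to G$ uniformly.

\paragraph{TD Averages, Then Composes}
The next lemma uses only two properties of the backups. They are affine maps with bounded coefficients, and their joint law does not change when the labels within a phase are permuted.

\begin{lemma}\label{lem:td}
For every $i$ and $T$, \quad $\E[\,b_1^i\cdots b_T^i\vvec^0\mid\gB\,]=B_1\cdots B_T\vvec^0$.
\end{lemma}

\begin{proof}
Affine maps preserve averages, so
\begin{equation}\label{eq:expand}
B_1\cdots B_T\vvec^0=\frac1{n^T}\sum_{i_1,\dots,i_T=1}^n b_1^{i_1}\cdots b_T^{i_T}\vvec^0 .
\end{equation}
Swapping the labels $i_m$ and $i$ in each phase $m\le T$ preserves the joint law of the backups and leaves $\gB$ unchanged. Hence, given $\gB$, every summand has the same conditional expectation as $b_1^i\cdots b_T^i\vvec^0$. Now take conditional expectations in Equation~\ref{eq:expand}, whose left side is a function of $\gB$.
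\end{proof}

Together, the lemmas give Theorem~1 of \citet{pan2026} and identify the limit.

\begin{theorem}\label{thm:main}
$\displaystyle\lim_{T\to\infty}\Var\big(V^T_{\TD(k)}(s)\big)=\Var\big(\E[G\mid\gB]\big)\le\Var\big(V_{\MC}(s)\big)$.
\end{theorem}

\begin{proof}
The maps $B_m$ are IID, so reversing their order in Equation~\ref{eq:td} does not change the law of the result. Averaging Lemma~\ref{lem:td} over $i$ then gives
\begin{equation}\label{eq:key}
V^T_{\TD(k)}(s)\;\overset{d}{=}\;(B_1\cdots B_T\vvec^0)(s)\;=\;\E[G_T\mid\gB].
\end{equation}
Since $G_T\to G$ uniformly, the right side converges to $\E[G\mid\gB]$ in $L^\infty$, and so its variance converges to $\Var(\E[G\mid\gB])$. The inequality is Equation~\ref{eq:rb}.
\end{proof}

\paragraph{When is the bound attained?}
By Equation~\ref{eq:rb}, the bound is attained exactly when $G$ is almost surely a function of $\gB$. This is the case for $n=1$. It is also the case when the end of a segment is determined by its start. All $n$ trajectories then share the deterministic states $s_0,s_k,s_{2k},\dots$, and $G=\sum_{m\ge0}\gamma^{km}(B_{m+1}\mathbf{0})(s_{km})$. In general, Equation~\ref{eq:expand} makes explicit the pooling of trajectories that \citet{pan2026} describe. TD averages all $n^T$ ways of joining the segments, while MC keeps the $n$ ways that never change label.

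\paragraph{A remark on finite horizons and other losses}
The variable $G_T$ has the law of one TD($kT$) update from $\vvec^0$, which uses as many transitions as $T$ phases of TD($k$). Equation~\ref{eq:key} therefore also compares these two methods.

\begin{corollary}\label{cor:convex}
For every convex $\phi:\mathbb{R}\to\mathbb{R}$, every $T\ge1$ and any common initial vector,
\[
\E\,\phi\big(V^T_{\TD(k)}(s)\big)\le\E\,\phi\big(V^1_{\TD(kT)}(s)\big).
\]
Moreover, $\lim_{T\to\infty}\E\,\phi\big(V^T_{\TD(k)}(s)\big)\le\E\,\phi\big(V_{\MC}(s)\big)$.
\end{corollary}

The proof is in Appendix~\ref{app:convex}. Taking $\phi(y)=(y-\E G_T)^2$ gives Corollary~1 of \citet{pan2026}, because conditioning on the estimate at some phase amounts to restarting from it.

\paragraph{Asynchronous updates}
If a phase updates only one state, the trajectories of Lemma~\ref{lem:mc} wait until their current state is selected. The rest of the argument stays the same.

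\begin{theorem}\label{thm:async}
Let $x_1,x_2,\dots$ be IID states, independent of the segments, whose law has full support. Suppose that phase $m$ changes only the entry $V(x_m)$, and that all phases use the same one of the following rules:
\begin{itemize}
\item[(a)] replace it by the average of $n$ independent $k$-step targets (Equation~\ref{eq:backup});
\item[(b)] move it toward a single $k$-step target with learning rate $1/n$.
\end{itemize}
Then $\lim_{T\to\infty}\Var(V^T(s))$ exists and is at most $\Var(V_{\MC}(s))$.
\end{theorem}

The proof is in Appendix~\ref{app:async}. Part~(a) is the IID extension of \citet[Theorem~3]{pan2026}. Part~(b), which concerns the usual incremental TD update, is not in their paper.

\section{Control Variates with Optimal Coefficients}\label{sec:dae}

\citet{pan2026} use their main theorem to study Direct Advantage Estimation (DAE) \citep{pan2022}. For completeness, we check that this application can also be derived from our two lemmas.

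Call a function $f$ of states and actions \emph{centered} if $\sum_a\pi(a|x)f(x,a)=0$ for every $x$. For such $f$, the control variate $c_f=\sum_{t<k}\gamma^t f(s_t,a_t)$ has mean zero along a segment. The advantage function $A^\pi=Q^\pi-V^\pi$ is centered, and $V_{\MCA}$ denotes the MC estimator for the rewards $r_t-A^\pi(s_t,a_t)$.

The idealized method DAE$^*$ is phased TD with an optimal control variate subtracted from each target. We take ``optimal'' to mean that, for each starting state $x$ and current vector $\vvec$, the centered function $f$ minimizes the variance of $\sum_{t<k}\gamma^t r_t+\gamma^kV(s_k)-c_f$ along a segment from $x$. With this definition, their Theorem~2 reads as follows.

\begin{theorem}\label{thm:dae}
$\displaystyle\limsup_{T\to\infty}\Var\big(V^T_{\mathrm{DAE}^*(k)}(s)\big)\le\Var\big(V_{\MCA}(s)\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:dae}. Lemma~\ref{lem:td} reduces the claim to $n=1$, where we use an induction similar to the one behind their Corollary~1. We do not claim a simplification for this last step.

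\section{Exact Illustration}

A small example shows how much the conditioning can gain. Take $k=1$ and $\vvec^0=\mathbf{0}$. From $s$, the agent moves with zero reward to one of $d$ intermediate states, chosen uniformly. It then receives a reward of $\pm1$ with equal probabilities and enters an absorbing state with zero reward. Here $\Var(V_{\MC}(s))=\gamma^2/n$.

For $T\ge2$, the TD estimate is $\gamma\sum_x\hat p_x\bar r_x$. In this sum, $\hat p_x$ is the fraction of the phase-$T$ segments from $s$ that end at $x$, and $\bar r_x$ is the average of the $n$ rewards drawn at $x$ in phase $T-1$. The $\bar r_x$ have mean zero and variance $1/n$, and are independent of one another and of $\hat p$. Thus
\[
\Var\big(V^T_{\TD(1)}(s)\big)=\frac{\gamma^2}{n}\,\E\sum_x\hat p_x^2
=\frac{\gamma^2}{n}\Big(\frac1n+\frac{n-1}{nd}\Big).
\]
For $d=1$, changing labels gains nothing and TD matches MC. As $d\to\infty$, the variance tends to $\gamma^2/n^2$, so the $n^2$ ways of joining two segments are worth $n^2$ independent trajectories.

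\section{Related Work}

The phased setting comes from \citet{kearns1998}, and \citet{kearns2000} used it to bound the error of multi-step TD. The variance comparison in this setting, and its interpretation through pooling, are due to \citet{pan2026}. Their MC recursion extends that of \citet{sobel1982}. Theirs is the only earlier proof of the theorem that we know of. It can be shortened by letting $T\to\infty$ in their Corollary~1, but that route still uses both variance recursions, and by itself it bounds only the limit superior.

The closest idea to ours is that of \citet{grunewalder2011}. For a batch of complete trajectories, they condition first-visit MC on a complete sufficient statistic. They show that the result is the best unbiased estimator for every convex loss, and that it equals least-squares TD when the process is acyclic. If phases are viewed as the layers of an acyclic process, Lemma~\ref{lem:td} is a counterpart of this equality for a different sampling scheme, and symmetry is enough to prove it. \citet{cheikhi2023} quantify the large-sample gain from pooling in the batch setting.

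The individual techniques are classical. Equation~\ref{eq:expand} is a multi-sample U-statistic, and comparing such a statistic with an ordinary sample mean through convexity goes back to \citet[Section~5]{hoeffding1963}. \citet{kuntz2022} study the same variance reduction under the name of product-form estimators. Reversing the order of IID random maps to obtain a convergent sequence is standard \citep{diaconis1999}, and \citet{kalathil2021} used backward simulation to analyze empirical Q-value iteration. Joining sampled transitions into artificial trajectories appears in \citet{fonteneau2010}. What we add is the identity in Equation~\ref{eq:key} and the proof that results from it.

\section{Discussion}

In law, phased TD is what remains of MC when the labels that link segments into trajectories are averaged out. This explains both why its variance converges and why the limit cannot exceed the variance of MC. The proof never uses the Bellman equation or the true value function.

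The argument has three limitations. (1) It needs fresh, independent segments in every phase, so it does not cover updates along a single Markovian trajectory. (2) It needs backups that are affine and that compose into returns, which excludes Q-learning and general function approximation. (3) Theorem~\ref{thm:async}(b) covers only learning rates of the form $1/n$, and Theorem~\ref{thm:dae}, like the original, says nothing about coefficients estimated from data.

\appendix
\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:convex}}\label{app:convex}

\begin{proof}
Equation~\ref{eq:key} and the conditional Jensen inequality give
\[
\E\,\phi\big(V^T_{\TD(k)}(s)\big)=\E\,\phi\big(\E[G_T\mid\gB]\big)\le\E\,\phi(G_T).
\]
By Lemma~\ref{lem:mc}, $G_T$ has the law of $V^1_{\TD(kT)}(s)$, which proves the first claim. The function $\phi$ is continuous and its arguments are uniformly bounded. Hence the last two terms converge to $\E\,\phi(\E[G\mid\gB])$ and $\E\,\phi(G)$, which proves the second.
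\end{proof}

\subsection{Proof of Theorem~\ref{thm:async}}\label{app:async}

\begin{proof}
For rule~(a), call every label \emph{active} in every phase. For rule~(b), draw one active label per phase, uniformly and independently of everything else, and let its segment supply the single target. Define $(b_m^i\vvec)(x)$ by Equation~\ref{eq:backup} if $x=x_m$ and $i$ is active in phase $m$, and as $V(x)$ otherwise. In both cases, $B_m=\frac1n\sum_i b_m^i$ is exactly the prescribed update. The $B_m$ are IID. The new backups are affine with bounded coefficients, and their joint law is invariant under relabeling within a phase. Thus Lemma~\ref{lem:td} holds for them.

We now adapt Lemma~\ref{lem:mc}. Start trajectory $i$ at $s$ and go through the phases in order. In phase $m$, append $\tau_{m,i,x_m}$ if the trajectory is at $x_m$ and $i$ is active, and do nothing otherwise.

Condition on the \emph{schedule}, meaning the selected states and the active labels of all phases. For almost every schedule, each state is selected together with each label infinitely often, so every trajectory is infinite. Whether a segment is appended depends only on the schedule and on earlier phases, so each appended segment is fresh. Trajectory $i$ uses only segments with label $i$. Given the schedule, we therefore obtain $n$ independent trajectories of $\pi$ from $s$. This conditional law does not depend on the schedule, so their average return $G$ has the law of $V_{\MC}(s)$.

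Equation~\ref{eq:return} now holds with $kT$ replaced by the number of steps that trajectory $i$ takes in the first $T$ phases. This number tends to infinity almost surely. The averages $G_T=\frac1n\sum_i(b_1^i\cdots b_T^i\vvec^0)(s)$ are therefore uniformly bounded and converge to $G$ almost surely, hence in $L^2$. It follows that $\E[G_T\mid\gB]\to\E[G\mid\gB]$ in $L^2$. Equation~\ref{eq:key} holds as before, so $\Var(V^T(s))\to\Var(\E[G\mid\gB])\le\Var(G)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dae}}\label{app:dae}

\begin{proof}
For each starting state, the variables $c_f$ with $f$ centered form a finite-dimensional linear space of mean-zero random variables. The optimal $c_f$ is the orthogonal projection of the target onto this space, so it is affine in $\vvec$. The adjusted backups $\tilde b_m^i$ are therefore IID affine maps with bounded coefficients. Reversing the phases, applying Lemma~\ref{lem:td} and Equation~\ref{eq:rb}, and using independence across labels, we get
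\[
\Var\big(V^T_{\mathrm{DAE}^*(k)}(s)\big)
\le\Var\Big(\frac1n\sum_{i=1}^n(\tilde b_1^i\cdots\tilde b_T^i\vvec^0)(s)\Big)
=\frac1n\Var\big(W^T(s)\big),
\]
where $W^T=\tilde b_T^1\cdots\tilde b_1^1\vvec^0$.

Let $\hat b_m$ be the backup $b_m^1$ with rewards $r_t-A^\pi(s_t,a_t)$, and let $Z^T=\hat b_T\cdots\hat b_1\vvec^0$. Write $X\preceq Y$ if $\E X=\E Y$ and $\E X^2\le\E Y^2$. We show by induction that $W^T(x)\preceq Z^T(x)$ for all $x$. The case $T=0$ is an equality. For $T\ge1$,
\[
W^T(x)=(\tilde b_T^1W^{T-1})(x)\preceq(\hat b_TW^{T-1})(x)\preceq(\hat b_TZ^{T-1})(x)=Z^T(x).
\]
For the first comparison, condition on the earlier phases. Both control variates then have mean zero, and the optimal one leaves no more variance than $c_{A^\pi}$. For the second, condition on $\tau_{T,1,x}$, which is independent of $W^{T-1}$ and $Z^{T-1}$. The two sides become $\rho+\gamma^kW^{T-1}(y)$ and $\rho+\gamma^kZ^{T-1}(y)$ for a fixed number $\rho$ and a fixed state $y$, so the induction hypothesis applies.

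Hence $\Var(W^T(s))\le\Var(Z^T(s))$. Finally, reversing the phases and applying Lemma~\ref{lem:mc} to the rewards $r_t-A^\pi(s_t,a_t)$ shows that $\frac1n\Var(Z^T(s))\to\Var(V_{\MCA}(s))$.
\end{proof}

\end{document}
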